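# Irreversible Hidden Information Does Not Stabilize Long Subgames

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame refinement replaces part of a precomputed strategy by a strategy with a large subgame margin. When a subgame has few positions but can last very long, its tree is out of reach, and one would like to evaluate it once for all large lengths. The value does converge with the length when the state is observed. It can fail to converge when a hidden state moves back and forth. Ziliotto conjectured that it converges whenever the hidden part of the state is irreversible. We refute this conjecture.

For every $\varepsilon>0$ we give a two-player zero-sum game with seven public positions and one hidden bit, which flips at most once. Its value is at least $1-\varepsilon$ at infinitely many lengths and at most $\varepsilon$ at infinitely many others. The actions at one position are partly unobserved, and all other actions are public.

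We then add private signals and allow five hidden states, still with a single change. In this class, no algorithm can separate games whose value is eventually at least $0.99$ from games whose value is eventually at most $0.76$. Whether the value converges is also undecidable. Oscillation and undecidability carry over to the largest achievable subgame margin.

## Introduction

A standard way to play a large imperfect information game is to follow a coarse strategy and improve it in the subgame that is actually reached. Moravcik et al. (2016) measure the improvement by the *subgame margin*, and they construct a gadget game whose solution maximizes it. Their method needs the remaining game tree to be small enough to solve.

Many endgames are small in a different sense. They have few positions, but positions can repeat, so the tree grows exponentially with the number of moves left. The natural remedy is to drop the move counter and treat the subgame as simply "long". This makes sense only if the value and the achievable margin settle down as the length grows. It is useful only if their limits can be computed.

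With an observed state, the value converges (Bewley and Kohlberg 1976). With a hidden state, it need not (Ziliotto 2016). That counterexample changes and resets its hidden state an unbounded number of times. Hidden information in games is often irreversible: a card is dealt, a mine is laid, a trap is armed. Ziliotto (2024) conjectured that irreversibility of the hidden part of the state restores convergence, whatever the players observe about each other's actions.

We show that the conjecture is false, and that one irreversible change of one hidden bit is enough to break it. In our example the two players take turns being the almost certain winner as the length grows. The same construction can check the run of a counter machine. Consequently, the value of long games in this class cannot be approximated by any algorithm.

The construction rests on a hidden switch that flips only when both players try to flip it at the same stage. A public part of the game makes both of them try at a rate of order $T^{-1/2}$, where $T$ is the length. A player who has tried is therefore almost sure that nothing happened, and he needs order $\log T$ observations to be convinced otherwise. The first player to announce the switch correctly wins. One observation decides this race, so the winner depends on the fractional part of a logarithm of $T$.

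## Previous Work

Safe re-solving (Burch, Johanson, and Bowling 2014) was followed by max-margin refinement (Moravcik et al. 2016), nested subgame solving (Brown and Sandholm 2017), and equilibrium refinements for gadget games (Kubicek, Lisy, and Sandholm 2026). These works treat a given finite tree.

The dependence on length has been studied in the theory of repeated and stochastic games. The value converges in repeated games with fixed private types (Mertens and Zamir 1971), and in absorbing games with such types (Ziliotto 2024). Mertens (1987) conjectured convergence for all finite games with signals. Ziliotto (2016) disproved this, and Renault and Ziliotto (2020) made the oscillations nearly maximal. Sorin and Vigeral (2015) and Laraki and Renault (2020) connected oscillation with reversibility, which motivated the conjecture considered here.

Approximating long-run values is undecidable for general hidden states, even with one player (Madani, Hanks, and Condon 2003). Approximation is possible under a Doeblin condition (Chatterjee et al. 2026). The negative results just cited use hidden states that change an unbounded number of times.

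We borrow three ideas:

- Ziliotto (2016) obtains oscillation by comparing a geometric grid of probabilities with the square root of the discount rate.
- Our "hill" positions are the hide-or-run game (see de Alfaro, Henzinger, and Kupferman 2007).
- Letting an opponent secretly choose what to check in a counter machine is a standard device (see Degorre et al. 2010).

The new ingredients are the jointly triggered switch, the race to detect it, and the storage of a counter in the ratio between the two players' evidence.

## Background and Notation

A **game** is a finite two-player stochastic game with signals (Mertens, Sorin, and Zamir 2015). Its state is a pair $(k,\omega)$, where $k$ is the **hidden state** and $\omega$ is the **position**. The initial state is known.

At each stage the players choose actions simultaneously. Player 1 receives a payoff $g\in[0,1]$ and player 2 receives $1-g$. The next state and a signal for each player are then drawn from a law that depends on the current state and actions. Each player observes the positions, his own actions and his own signals, and has perfect recall. In our games the payoff depends only on the position.

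We use two evaluations of a game of length $T$:

- $v_T$ is the value for player 1 of the average payoff over $T$ stages, for integer $T$.
- $\tilde v_T$ is the value of the discounted payoff $\sum_{t\ge1}\lambda(1-\lambda)^{t-1}g_t$ with $\lambda=1/T$, for real $T\geq 1$.

Both values exist. The game has a **limit value** if they converge to a common limit as $T\to\infty$.

**Definition 1.** *A game is **irreversible** if its hidden state never returns to a value that it has left. It has **at most $r$ switches** if, in addition, the hidden state changes at most $r$ times in any play.*

### Subgame Margin

**Definition 2** (Moravcik et al. 2016). *Let $\sigma$ and $\sigma'$ be strategies of player 1 in a subgame. The **subgame margin** of $\sigma'$ over $\sigma$ is*
$$\min_I\ \big(CBV_2^{\sigma}(I)-CBV_2^{\sigma'}(I)\big).$$
*Here $I$ ranges over player 2's information sets at the root, and $CBV_2^\sigma(I)$ is his counterfactual best response value against $\sigma$ at $I$.*

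We need only subgames with a single root history. Given a game $G$ and a constant $c$, let $S_T(G,c)$ be the subgame in which player 1 either settles for the payoff $c$ or plays $G$ for $T$ stages. The original strategy $\sigma$ settles. The largest margin of any refinement is then
$$m_T(G,c)=\max\{0,\ v_T-c\}. \tag{1}$$

### The Irreversibility Conjecture

Ziliotto (2024, Section 1.3) conjectures two properties of every irreversible game:

1. It has a limit value.
2. If player 1 is more informed than player 2, this limit equals the uniform maxmin.

We refute the first property. In our games neither player is more informed than the other, so they say nothing about the second.

## Our Technique

We first state the results. We then describe a gadget game with a replaceable component, called the test, and reduce the analysis of the whole game to a property of that component. Finally, we give one test for each theorem.

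### Oscillation and Undecidability

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are an integer $B\ge2$ and a game with the following properties. The game has seven positions, two hidden states, at most one switch, at most two actions per player at each position, and no private signals. For $T=B^{2n-1}$ with $n\ge1$,*
$$v_T,\ \tilde v_T\ \ge 1-\varepsilon\quad\text{if $n$ is even},\qquad\qquad v_T,\ \tilde v_T\ \le\varepsilon\quad\text{if $n$ is odd}.$$

For $\varepsilon<1/2$ this game has no limit value, which refutes the conjecture. It also has no good finite abstraction with an observed state. The values of such an abstraction converge, so they are wrong by at least $1/2-\varepsilon-o(1)$ at infinitely many lengths.

**Theorem 2.** *Given a two-counter machine $M$, an integer $r\ge1$ and a rational $\varepsilon\in(0,1)$, one can compute a game with rational data, private signals, $5^r$ hidden states and at most $r$ switches such that, for all sufficiently large $T$,*
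$$v_T,\ \tilde v_T\ \ge1-\varepsilon\quad\text{if $M$ halts},\qquad\qquad v_T,\ \tilde v_T\ \le(3/4)^r+\varepsilon\quad\text{otherwise}.$$

Halting from zero counters is undecidable (Minsky 1967). One switch therefore gives an undecidable constant gap. More switches widen the gap to almost the whole payoff range.

**Corollary 3.** *The following hold for games with at most one switch, with unobserved actions and private signals allowed.*

1. *For every $\varepsilon\in(0,1/2)$ there is a game $G$ such that $m_T(G,1/2)$ is zero for infinitely many $T$ and at least $1/2-\varepsilon$ for infinitely many $T$.*
2. *No algorithm separates games with $m_T(G,0.8)=0$ for all large $T$ from games with $m_T(G,0.8)\ge0.19$ for all large $T$.*
3. *It is undecidable whether a game has a limit value.*

The formal proofs are in the appendices.

### Gadget Game Construction

Throughout, $p$ denotes a player and $q$ his opponent. The positions are:

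- the **opening** $O$;
- two **hills** $H_1,H_2$;
- two absorbing **wins** $W_1,W_2$;
- the positions of the **test**.

Player 1's stage payoff is 1 at $H_1$ and $W_1$, and 0 everywhere else. The hidden state is either $0$ or one of finitely many **labels**. Play starts at $O$ with $k=0$.

**1. The opening.** Each player either waits or tries. When player 2 tries, he also names a label.

| Who tries | Next position | Hidden state |
|---|---|---|
| nobody | $O$ | stays $0$ |
| only $p$ | $H_p$ or the start of the test, each with probability $1/2$ | stays $0$ |
| both | the start of the test | becomes the named label |

**2. The hill $H_p$.** Player $p$ may shoot, and player $q$ may run. If neither acts, the position stays $H_p$. If exactly one acts, it becomes $O$. If both act, it becomes $W_p$.

**3. The test.** A test is **false** if $k=0$ and **true** otherwise. A false test ends at each stage with probability at least $1/2$, whatever the players do, and it ends at $O$, $W_1$ or $W_2$. A true test can end only at $W_1$ or $W_2$, and it may last forever.

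**4. Information.** Actions that lead from $O$ into the test are not announced. All other actions are announced after the stage. Private signals, if there are any, are sent only at stages played inside the test.

The hidden state changes only when both players try, and play never returns to $O$ afterwards. The game thus has at most one switch. Unreachable states can be made absorbing.

A player who has tried and then sees the test begin is not told whether it is true or false. This is the only concealment that the gadget itself needs.

### Controlling the Test

A **test strategy** uses only what the player has observed since the test began. For player 2 it may also use the label he named. Fix $\theta>0$. Player $p$ **prevails** in a true test if, counting from its start, he receives payoff 1 at every stage after the first $\lfloor1/\theta\rfloor$.

**Definition 3.** *Player $p$ **controls the test** with parameters $(\theta,C,\eta)$ if he has an **active** and a **passive** test strategy such that the following hold for every pure test strategy $\tau$ of $q$. If $q=2$, then $\tau$ includes a choice of label. If $p=2$, his label is uniformly random.*

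- *(a) In a false test, the active strategy against $\tau$ ends at $W_q$ with probability at most $\theta/C$.*
- *(b) In a false test, the passive strategy against $\tau$ never ends at $W_q$. Let $\varphi(\tau)$ be the probability that it ends at $W_p$.*
- *(c) In a true test, the active strategy against $\tau$ fails to prevail with probability at most $\eta+\varphi(\tau)/(C^2\theta)$.*

Condition (c) says that an opponent who does well in true tests must pay for it by losing false ones.

**Lemma 4.** *Let $C\ge2$, $T\ge4C^2$ and $\theta=T^{-1/2}$. Suppose that $p$ controls the test with parameters $(\theta,C,\eta)$. Then $p$ has a strategy such that, against every strategy of $q$ and for every integer $t\ge1$, with $u=t/T$:*

- *(i) the probability of reaching $W_q$ within $t$ stages is at most $\eta+(u+7)/C$;*
- *(ii) the expected number of the first $t$ stages spent at $H_q$ is at most $T/C$;*
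- *(iii) the expected total payoff of $q$ in the first $t$ stages is at most $\eta t+(u^2+10u+9)\,T/C$.*

*In particular, $p$ guarantees $1-\eta-21/C$ under both evaluations of length $T$.*

The strategy tries at rate $C\theta$, and it shoots and runs at rate $\theta$. Intuitively, an opponent who seldom tries loses on the hills. An opponent who tries often triggers a true test before the hills can help him.

### The Race Test

This test proves Theorem 1. It has one label, two positions $R_1,R_2$, and a parameter $B\ge2$. It starts at $R_1$. At $R_p$, player $p$ either claims or passes.

- A **claim** leads to $W_p$ if $k\ne0$, and to $W_q$ if $k=0$.
- A **pass** leads to $R_q$ if $k\ne0$. If $k=0$, it leads to $R_q$ with probability $1/B$ and to $O$ otherwise.

Each stage that the test survives multiplies the odds that it is true by $B$. For large $B$, a claim goes from very risky to very safe in a single stage. The player who moves at that stage controls the test.

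### The Machine Test

This test proves Theorem 2. A two-counter machine has three kinds of instructions:

- An increment adds one to a counter and jumps.
- A branch jumps one way if a given counter is zero. Otherwise it decrements that counter and jumps another way.
- The halt instruction stops the machine.

The labels are the four pairs $(c,e)$ with $c\in\{1,2\}$ and $e\in\{+1,-1\}$. The test again has a parameter $B\ge2$. It starts at the first instruction of $M$.

**1. Simulation.** The position records the current instruction, and each instruction takes one stage. At a branch on counter $c$, player 1 announces "zero" or "positive", and the machine follows his announcement. Let $z_c$ be the number of increments minus the number of decrements of counter $c$ since the test began. The players can compute $z_c$, but it is not part of the state.

**2. Objection.** After each announcement there is one extra stage, at which player 2 accepts or objects. Acceptance continues the simulation. The **matching label** is $(c,+1)$ after "zero" and $(c,-1)$ after "positive". An objection leads to $W_1$ if $k$ is a label other than the matching one. Otherwise it starts the race.

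**3. Race.** The players move alternately, beginning with player 2, and either pass or claim. A claim by $p$ leads to $W_p$ if $k\neq0$, and to $W_q$ if $k=0$.

**4. Ending.** The halt instruction leads to $W_1$ if $k\ne0$, and to $O$ if $k=0$. In a false test, every stage other than a claim or a halt is interrupted with probability $1/2$, and play then returns to $O$.

**5. Signals.** There are five lamps. Player 1 privately sees lamp $0$. Player 2 privately sees four lamps, one for each label. At each stage the lamps are lit independently, with the probabilities below. Here $\delta_c\in\{-1,0,1\}$ is the change of $z_c$ at that stage.

| Stage | Lamp $0$ | Lamp $(c,e)$ |
|---|---|---|
| instruction | $B^{-2}$ | $B^{-2-2e\delta_c}$ |
| objection | $B^{-1}$ | $1$ |
| any other | $1$ | $1$ |

There is one exception. In a true test, lamp $0$ and lamp $k$ are always lit.

Consider a path of the test with $d$ completed stages. For each lamp $\ell$, let $P_\ell$ be $2^{-d}$ times the product of that lamp's table entries along the path. Given the actions, $P_\ell$ is the probability that a false test gets this far with lamp $\ell$ always lit. Each pass in the race halves every $P_\ell$. Throughout the race,
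$$P_{(c,e)}=B^{\,1-2ez_c}\,P_0 . \tag{2}$$

Suppose that all announcements before the disputed one were truthful, and let $\kappa=(c,e)$ be the matching label. If the disputed announcement is truthful, then $ez_c\le0$. A false "zero" has $z_c\ge1$, and a false "positive" leaves $z_c=-1$, so a lie gives $ez_c\ge1$. By (2),
$$P_\kappa\ge BP_0\ \text{ after a truthful announcement},\qquad P_0\ge BP_\kappa\ \text{ after a lie}. \tag{3}$$

The player who is right about the counter thus has the stronger evidence that the test is true.

## Conclusion

Irreversibility of hidden information does not make the value of a long game converge, and it does not make that value approximable. Both failures occur with a single switch, and both affect the largest subgame margin. A general refinement method for such games cannot treat all large lengths alike.

The results are worst-case statements, and the constants in our games are large. They do not concern games of fixed length such as poker. The construction uses unobserved actions, one change of the hidden state, and public positions that recur. We make no claim about classes that exclude one of these features. In particular, we do not settle the case of a hidden state that never changes, with arbitrary signals.

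## Appendix A: Proof of Lemma 4

Let $x=C\theta$. Since $T\ge4C^2$, we have $x\le1/2$. Player $p$ plays as follows, with fresh randomness at each stage.

- At $O$ he tries with probability $x$. If $p=2$, he names a uniform label.
- At $H_p$ he shoots with probability $\theta$.
- At $H_q$ he runs with probability $\theta$.
- In a test he is active if he tried at the stage that started it, and passive otherwise.

It suffices to consider a pure strategy of $q$.

**Counting tries.** Among the first $t$ stages, let $X$ be the expected number at which only $p$ tries. Let $Y$ be the expected number at which $q$ tries, alone or not.

The expected number of double tries is $xY$, and a play contains at most one. Hence
$$Y\le \frac1{C\theta}. \tag{4}$$

The first $t$ stages produce $X/2$ entries to $H_p$ in expectation. All but at most one of these visits end by stage $t$, through a shot by $p$ or a run by $q$. The expected number of such shots is at most $\theta t=u/\theta$. Each run by $q$ leads to the absorbing position $W_p$ with probability $\theta$, so the expected number of runs is at most $1/\theta$. Therefore
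$$\frac X2\le \frac u\theta+\frac1\theta+1\le\frac{u+2}{\theta}. \tag{5}$$

**Failures.** Let $F$ be the union of the following three events.

*A visit to $H_q$, started by a try in the first $t$ stages, ends at $W_q$.* There are at most $Y/2$ such visits in expectation. Player $q$ shoots at most once per visit, and each shot succeeds with probability $\theta$. By (4), this event has probability at most $1/(2C)$.

*A false test, started by a try in the first $t$ stages, ends at $W_q$.* By (b), this can happen only after a try by $p$ alone. By (a) and (5), the probability is at most $(X/2)\theta/C\le(u+2)/C$.

*A true test is started in the first $t$ stages, and $p$ does not prevail.* Consider a history $h$ after which $q$ tries at one of these stages. If the test then begins, $q$ has the same information whether or not $p$ tried. He therefore uses the same test strategy $\tau_h$ in both cases.

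Given $h$, the test is true and $p$ is active with probability $x$. The test is false and $p$ is passive with probability $(1-x)/2\ge1/4$. The events "the false test that begins right after $h$ ends at $W_p$" are disjoint for different $h$, because $W_p$ is absorbing. Thus
$$\sum_h\Pr(h)\,\varphi(\tau_h)\le4 .$$
Also $\sum_h\Pr(h)=Y$. By (c), the third event has probability at most
$$\sum_h\Pr(h)\,x\Big(\eta+\frac{\varphi(\tau_h)}{C^2\theta}\Big)\le\eta+\frac4C .$$

Adding the three bounds gives $\Pr(F)\le\eta+(u+7)/C$. Every play that reaches $W_q$ within $t$ stages lies in $F$, which proves (i).

**Idle stages.** Call a stage idle if it is played at $O$, at $H_q$ or in a false test, or if it is among the first $\lfloor1/\theta\rfloor$ stages from the start of a true test. Outside $F$, each of the first $t$ stages is idle or pays $q$ nothing. We bound the expected number of idle stages among them.

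- Let $N$ be the expected number at $O$. Counting the tries of $p$ gives $xN=X+xY\le X+1$. By (5), $N\le(2u+5)T/C$.
- A visit to $H_q$ lasts at most $1/\theta$ stages in expectation. These visits contribute at most $Y/(2\theta)\le T/(2C)$, which proves (ii).
- There are at most $(X+Y)/2$ false tests in expectation, each of expected length at most 2. Together with the true test, they contribute at most $X+Y+1/\theta\le(2u+6)/\theta$. This is at most $(u+3)T/C$, since $1/\theta=\theta T\le T/(2C)$.

The total is at most $(3u+9)T/C$. Adding $t\Pr(F)$ gives (iii).

**The two evaluations.** Taking $t=T$ in (iii) bounds the average payoff of $q$ by $\eta+20/C$.

The discounted payoff of $q$ equals $1/T$ times his expected total payoff up to an independent geometric time $t$ with mean $T$. For this time, $\mathbb E u=1$ and $\mathbb Eu^2\le2$. So (iii) bounds the discounted payoff by $\eta+21/C$. ∎

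## Appendix B: Proof of Theorem 1

Let $C=\lceil21/\varepsilon\rceil$ and $B=C^4$, and use the race test. The seven positions are $O,H_1,H_2,R_1,R_2,W_1,W_2$.

Fix $n\ge1$ and let $T=B^{2n-1}$. Then $T\geq 4C^2$ and $\theta=B^{1/2-n}$.

Number the stages of the test $0,1,2,\dots$, and let $p$ be the player who moves at stage $n$. This is player 1 for even $n$ and player 2 for odd $n$. His active strategy passes before stage $n$ and claims at stage $n$. His passive strategy always passes. We check Definition 3 with $\eta=0$.

(a) A false test reaches stage $n$ with probability at most $B^{-n}=\theta/C^2$.

(b) A false test can end at $W_q$ only through a claim by $p$.

(c) Suppose that $\tau$ does not claim before stage $n$. Then a true test reaches $W_p$ after $n+1$ stages. Since $n+1\le C^{4n-2}=1/\theta$, player $p$ prevails.

Otherwise $\tau$ first claims at some stage $d\le n-1$. Then
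$$\varphi(\tau)=B^{-d}\ge B^{1-n}=C^2\theta ,$$
so the bound required in (c) is at least 1.

By Lemma 4, player $p$ guarantees $1-21/C\ge1-\varepsilon$ under both evaluations. ∎

## Appendix C: Proof of Theorem 2

Let $C=\lceil21r/\varepsilon\rceil$ and $B=2C^3$, and use the machine test. As before, $\theta=T^{-1/2}$.

**The test strategies.** In both of his strategies, player 1 announces truthfully. In both of his, player 2 accepts truthful announcements and objects to the first lie.

A player's *own lamp* is lamp $0$ for player 1, and the lamp of his named label for player 2. A passive player never claims. An active player with own lamp $\ell$ claims at his first turn in the race at which $P_\ell\le\theta/C$, provided that lamp $\ell$ has been lit throughout the test.

We generate the lamps from independent uniform variables, one for each lamp and stage.

**Conditions (a) and (b).** A false test ends at $W_q$ only through a claim by $p$, which gives (b).

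For (a), fix $\tau$, the own lamp $\ell$ of $p$, and the variables of all other lamps. As long as the test continues and lamp $\ell$ stays lit, the actions are determined. There is thus at most one path on which $p$ claims, and it is followed with probability $P_\ell\le\theta/C$.

**Condition (c) when $M$ halts.** We show that player 1 controls the test with $\eta=0$ for all small $\theta$.

The truthful simulation has bounded length. For small $\theta$, we therefore have $P_0>\theta/C$ at the start of any race. Also, a true test against the active player 1 ends within $\log_2(C/\theta)+O(1)$ stages, which is at most $\lfloor1/\theta\rfloor$ for small $\theta$.

Fix $\tau$ with label $\kappa$, and fix the variables of the lamps other than $0$ and $\kappa$. The true test is now deterministic. It ends at $W_1$ unless player 2 objects when $\kappa$ is the matching label and then claims first.

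At such a claim, $P_0>\theta/(2C)$. Indeed, either the race has just begun, or player 1 passed one stage earlier. By (3),
$$P_\kappa\ge BP_0>C^2\theta .$$

Now consider a false test against the passive player 1, with the same variables fixed. With probability $P_\kappa$, player 2 receives exactly the same observations up to that point. He then claims and loses.

Averaging over the fixed variables shows that $\varphi(\tau)$ is at least $C^2\theta$ times the probability that player 1 fails to prevail. This is (c).

**Condition (c) when $M$ does not halt.** We show that player 2 controls the test with $\eta=3/4$. All test positions pay him 1, so he prevails unless $W_1$ is reached.

Fix $\tau$. In a true test lamp $0$ is always lit, and player 2's responses to announcements do not depend on his label. The path up to the objection is therefore deterministic and independent of the label.

If player 1 never lies on this path, the simulation lasts forever and player 2 prevails. Otherwise, with probability $1/4$, player 2 has named the matching label $\kappa$ of the first lie. In that case he fails only if player 1 claims first.

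Player 2 starts the race, so such a claim directly follows a pass by player 2. At the claim, $P_\kappa>\theta/(2C)$, and (3) gives $P_0>C^2\theta$.

In a false test against the passive player 2, player 1 receives the same observations with probability $P_0$. He then claims and loses. So either player 2 fails with probability at most $3/4$, or $\varphi(\tau)\ge C^2\theta$. In both cases (c) holds.

**Chaining $r$ copies.** Take $r$ copies of the gadget game. For $i<r$, redirect every transition into $W_1$ of copy $i$ to the opening of copy $i+1$. Each copy has its own hidden coordinate, and the position records the current copy. This gives $5^r$ hidden states and at most $r$ switches.

The player who controls the test restarts the strategy of Lemma 4 in each copy. We apply the lemma conditionally on the history at the start of each copy, to the $t$ stages that follow. Write $u=t/T$ and
$$E(t)=(u^2+10u+9)\,T/C .$$

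Suppose that $M$ halts. By (iii), player 2's expected total payoff in the first $t$ stages is at most $E(t)$ per copy. It is therefore at most $rE(t)$.

Suppose that $M$ does not halt. Player 1 is paid only on his hills and at the final $W_1$. By (ii), the hills give him at most $rT/C$ in expectation. By (i), he reaches the final $W_1$ within $t$ stages with probability at most
$$\min\Big\{1,\ \frac34+\frac{u+7}C\Big\}^r\le\Big(\frac34\Big)^r+\frac{r(u+7)}C .$$
His expected total payoff in the first $t$ stages is therefore at most $(3/4)^rt+rE(t)$.

As in Appendix A, the term $rE(t)$ contributes at most $21r/C\le\varepsilon$ under either evaluation. ∎

## Appendix D: Proof of Corollary 3

Part 1 follows from Theorem 1 and (1). Part 2 follows from (1) and Theorem 2 with $r=1$ and $\varepsilon=0.01$.

For part 3, let $G'$ and $G_M$ be the games of Theorems 1 and 2 with $\varepsilon=0.01$ and $r=1$. Form a new game with two public opening moves. Player 1 first either takes an absorbing payoff of $0.8$ or continues. If he continues, player 2 selects $G'$ or $G_M$.

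This game has at most one switch. Under either evaluation, its value is within $O(1/T)$ of
$$\max\big\{0.8,\ \min\{\text{value of }G',\ \text{value of }G_M\}\big\}.$$

If $M$ does not halt, this expression equals $0.8$ for all large $T$, so the limit value exists. If $M$ halts, it equals $0.8$ at infinitely many lengths and is at least $0.99$ at infinitely many others, so the limit value does not exist. ∎
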